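# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR DOUBLE $K$-WEAK SPLITTINGS OF TYPE II

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subseteq\mathbb R^n$ be a proper cone and let $A=P-R-S$, where $A$ and $P$ are non-singular and $RP^{-1}$, $SP^{-1}$ leave $K$ invariant. Shekhar, Mishra and Mishra (2022) proved that the associated two-step iteration converges exactly when the single splitting $A=P-(R+S)$ does, and exactly when $PA^{-1}$ leaves $K$ invariant. If $P^{-1}$ leaves $K$ invariant too, convergence is equivalent to the $K$-monotonicity of $A$. We derive all these statements from one telescoping identity and the fact that a decreasing sequence in $K$ converges. The proof needs no Perron-Frobenius theory, no auxiliary block matrix and no earlier theorem on splittings.

*Keywords:* linear system; iterative method; proper cone; double splitting; $K$-monotone matrix; convergence theorem

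*MSC 2020:* 15B48, 65F10

## 1. Introduction

Let $A$ be a real non-singular $n\times n$ matrix, and suppose that we wish to solve

$$Ax=b. \tag{1.1}$$

A *double splitting* is a decomposition $A=P-R-S$ with $P$ non-singular. Woźnicki [15] associated with it the two-step scheme

$$Px^{k+1}=Rx^k+Sx^{k-1}+b,\qquad k=1,2,\ldots \tag{1.2}$$

The iterates tend to $A^{-1}b$ for every choice of $x^0,x^1$ precisely when the spectral radius $\varrho(W)$ of

$$W=\begin{pmatrix}P^{-1}R&P^{-1}S\\ I&O\end{pmatrix} \tag{1.3}$$

is below 1. For the single splitting $A=P-(R+S)$, the same role is played by $H=P^{-1}(R+S)$.

Shen and Huang [12] and Song and Song [13] studied (1.2) when $P^{-1}R$ and $P^{-1}S$ are entrywise nonnegative. Hou [7] and Wang [14] replaced the nonnegative orthant by a proper cone $K$. In a splitting of *type II*, nonnegativity is required of $RP^{-1}$ and $SP^{-1}$ instead. This class was treated by Shekhar, Giri and Mishra [9] for the orthant, and by Shekhar, Mishra and Mishra [10] for every proper cone. The central result of [10] is its convergence theorem, stated there in three parts (Theorems 3.1, 3.3 and 3.5) and here as Theorem 3.2.

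The proof in [10] passes from $W$ to a second block matrix $\widetilde W$ that preserves $K\times K$, shows that $\varrho(W)=\varrho(\widetilde W)$, and computes $(I-\widetilde W)^{-1}$. It then invokes three outside results: a resolvent criterion for cone-preserving matrices ([14], Lemma 2), a bound for block companion matrices ([7], Lemma 2.13), and the convergence theorem for single splittings ([4], Theorem 2). The step $\varrho(W)=\varrho(\widetilde W)$ can be shortened by a similarity, as in [9], but this does not remove the need for those results.

Control theory offers another route to part of the theorem. In the variable $Px^k$, the equivalence of $\varrho(W)<1$ and $\varrho(H)<1$ says that the stability of a cone-preserving system does not depend on its delay. See Haddad and Chellaboina [6] and Busłowicz [3] for the orthant, and Feyzmahdavian, Charalambous and Johansson [5] for cones. The remaining criteria still require the theory of single splittings.

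This note has two aims:

(i) to prove one convergence criterion for type II splittings directly from the definition of a proper cone;

(ii) to read off the whole convergence theorem of [10] from it by substitution.

Two known ideas lie behind the argument. Proving convergence by bounding a monotone sequence of partial sums goes back to the treatment of weak regular splittings by Ortega and Rheinboldt [8]; see also Alefeld [1] for a convergence proof that avoids the Perron-Frobenius theorem. The expression $Px^k+Sx^{k-1}$ used below is a vector form of the linear Lyapunov-Krasovskii functional of [6]. Our contribution is to combine them in an identity that gives both directions of all the criteria at once.

Section 2 fixes the notation and proves the one lemma we need. Section 3 contains the main proof and its consequences, and Section 4 is a summary.

## 2. Preliminaries

Throughout, $K\subseteq\mathbb R^n$ is a *proper cone*: a closed convex cone with nonempty interior and $K\cap(-K)=\{0\}$. Since $K$ has an interior point, $K-K=\mathbb R^n$. For vectors, $x\geq_K y$ means $x-y\in K$. For matrices, $B\geq_K C$ means $(B-C)K\subseteq K$. The matrix $A$ is *$K$-monotone* if $A^{-1}$ exists and $A^{-1}\geq_K0$.

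Recall that $\varrho(W)<1$ if and only if $W^k\to0$. By (1.3), this holds if and only if every solution $(x^k)_{k\geq 0}$ of

$$Px^{k+1}=Rx^k+Sx^{k-1},\qquad k=1,2,\ldots, \tag{2.1}$$

tends to zero.

The next lemma is standard (see, e.g., [11], Lemma 2.3). For $K=\mathbb R^n_+$ it is the convergence of bounded monotone real sequences. We prove it to keep the note self-contained.

**Lemma 2.1.** *If $y^k\geq_K y^{k+1}\geq_K0$ for all $k\geq1$, then $(y^k)$ converges.*

*Proof.* If the sequence were unbounded, a subsequence would satisfy $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to u\neq0$. Dividing $y^1\geq_K y^k\geq_K0$ by $\|y^k\|$ would give $0\geq_K u\geq_K0$, a contradiction. So the sequence is bounded. Since $y^k\geq_K y^l$ for $l\geq k$, any two limit points $u,v$ satisfy $u\geq_K v\geq_K u$, and hence coincide. $\square$

## 3. Main results

We use the terminology of [10].

**Definition 3.1.** The double splitting $A=P-R-S$ is a *double $K$-weak splitting of type II* if $RP^{-1}\geq_K0$ and $SP^{-1}\geq_K0$. It is a *double $K$-weak regular splitting of type II* if, in addition, $P^{-1}\geq_K0$.

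### 3.1. Convergence for splittings of type II

The following criterion contains a free matrix $Q$, which will later be $P$ or $I$.

**Theorem 3.1.** *Let $A=P-R-S$ be a double $K$-weak splitting of type II of a non-singular matrix $A$, and let $Q$ be a non-singular matrix with $QP^{-1}\geq_K0$. Then $\varrho(W)<1$ if and only if $QA^{-1}\geq_K0$.*

*Proof.* By hypothesis, $Px\in K$ implies $Rx,\,Sx,\,Qx\in K$. Call a solution of (2.1) *admissible* if $Px^0,Px^1\in K$. For such a solution, induction gives $Px^k\in K$ for all $k$, and so $Sx^k,Qx^k\in K$. Put

$$y^k=QA^{-1}(Px^k+Sx^{k-1}),\qquad k\geq1.$$

By (2.1), $y^{k+1}=QA^{-1}\big((R+S)x^k+Sx^{k-1}\big)$. Subtracting and using $P-R-S=A$, we obtain

$$y^k-y^{k+1}=Qx^k\geq_K0. \tag{3.1}$$

Suppose that $QA^{-1}\geq_K0$. Then $y^k\in K$, so $(y^k)$ converges by Lemma 2.1. By (3.1), $Qx^k\to0$, that is, $x^k\to0$. Since $K-K=\mathbb R^n$, every solution of (2.1) is a difference of two admissible ones. Hence $\varrho(W)<1$.

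Suppose that $\varrho(W)<1$. Given $c\in K$, take the admissible solution with $x^0=0$ and $x^1=P^{-1}c$. By (3.1), $QA^{-1}c=y^1\geq_K y^k$ for all $k$. As $y^k\to0$ and $K$ is closed, $QA^{-1}c\in K$. $\square$

The convergence theorem of [10] now follows by substitution.

**Theorem 3.2** ([10], Theorems 3.1, 3.3 and 3.5). *For a double $K$-weak splitting $A=P-R-S$ of type II of a non-singular matrix $A$, the following are equivalent:*

(a) $\varrho(W)<1$;

(b) $\varrho(P^{-1}(R+S))=\varrho((R+S)P^{-1})<1$;

(c) $PA^{-1}\geq_K0$;

(d) $(R+S)A^{-1}\geq_K-I$;

(e) $[I-(R+S)P^{-1}]^{-1}\geq_K0$.

*If also $P^{-1}\geq_K0$, that is, if the splitting is double $K$-weak regular of type II, then they are equivalent to*

(f) *$A$ is $K$-monotone.*

*Proof.* Theorem 3.1 with $Q=P$ gives (a) $\Leftrightarrow$ (c). If $P^{-1}\geq_K0$, the choice $Q=I$ gives (a) $\Leftrightarrow$ (f).

The decomposition $A=P-(R+S)-O$ is also a double $K$-weak splitting of type II, with the same $A$ and $P$. Its iteration matrix $\left(\begin{smallmatrix}H&O\\ I&O\end{smallmatrix}\right)$ has spectral radius $\varrho(H)=\varrho((R+S)P^{-1})$. For this splitting, (a) $\Leftrightarrow$ (c) therefore reads (b) $\Leftrightarrow$ (c).

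Finally, (c), (d) and (e) are the same condition, because

$$PA^{-1}=I+(R+S)A^{-1}=[I-(R+S)P^{-1}]^{-1}. \qquad\square$$

**Remark 3.1.** The non-singularity of $A$, a standing assumption in [10] as well, loses nothing. If $Ax=0$ with $x\neq0$, then $Hx=x$ and $W\binom{x}{x}=\binom{x}{x}$. Thus (a) and (b) fail, and the inverses in (c)–(f) do not exist.

A scalar example shows the purpose of the term $Sx^{k-1}$ in $y^k$.

**Example 3.1.** Take $n=1$, $K=\mathbb R_+$, $P=Q=1$, $R=0$ and $S=A=\frac12$. Starting from $x^0=0$ and $x^1=1$, we get

$$(x^k)_{k\geq1}=\big(1,0,\tfrac12,0,\tfrac14,\ldots\big),\qquad (y^k)_{k\geq1}=\big(2,1,1,\tfrac12,\tfrac12,\ldots\big).$$

The iterates oscillate, whereas $(y^k)$ is monotone.

### 3.2. The type I counterpart

The corresponding characterization of $K$-monotonicity for type I follows by transposition. This subsection is not used in the proofs above. It relies on the standard facts that the dual cone $K^*=\{u;\ u^\top x\geq0\text{ for all }x\in K\}$ is proper and that $K^{**}=K$ ([2], Chapter 1). They show that $B\geq_K0$ if and only if $B^\top\geq_{K^*}0$.

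**Corollary 3.1** ([7]; [10], Theorem 3.4). *Let $A=P-R-S$ be a double splitting with $P^{-1}\geq_K0$, $P^{-1}R\geq_K0$ and $P^{-1}S\geq_K0$. Then $\varrho(W)<1$ if and only if $A$ is $K$-monotone.*

*Proof.* The splitting $A^\top=P^\top-R^\top-S^\top$ is double $K^*$-weak regular of type II. Its iteration matrix has the same characteristic polynomial as $W$, namely $\det(\lambda^2P-\lambda R-S)/\det P$. By Theorem 3.2 and Remark 3.1, $\varrho(W)<1$ if and only if $A^\top$ is $K^*$-monotone, which means that $A$ is $K$-monotone. $\square$

This includes the double $K$-regular splittings, for which $P^{-1},R,S\geq_K0$ ([10], Corollary 3.1).

## 4. Concluding remarks

- The convergence theorem of [10] has been proved under its original hypotheses and for every proper cone. Both directions come from the identity (3.1), and the only property of cones needed beyond their definition is Lemma 2.1.

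- The criterion (c) does not depend on how $R+S$ is divided between $R$ and $S$. This explains why a double $K$-weak splitting of type II and its single splitting converge together. The single-splitting theorem is not an input to the proof: it is the case $S=O$.

- The comparison theorems in Subsection 3.2 of [10] concern rates of convergence and are not treated here.
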